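\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}

\title{An Independent Erd\H{o}s--R\'enyi Factor in the Graph Projection of a Random Hypergraph above the Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
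\maketitle

\begin{abstract}
We show that random hyperedges that are too dense to be recovered from their graph projection act as independent edge noise. Fix $d\ge3$ and $\frac{d-1}{d+1}<\delta<1$, and include each $d$-set independently with probability $n^{1-d+\delta+o(1)}$. Up to a total variation error smaller than any power of $n$, the projected graph is the union of an Erd\H{o}s--R\'enyi graph of asymptotically the same density and an \emph{independent} random graph. For $0<\delta<\frac{d-1}{d+1}$ there is no such factorization.

We apply this to the heterogeneous model of Morgan and Guo, which superposes layers of finitely many degrees. We determine exactly when the number of hyperedges of degree $d_j$ can be estimated consistently if the densities are known only up to constant factors. For $d_j\ge3$ we also show that the Morgan--Guo recovery threshold is optimal: beyond it, not even one hyperedge can be identified. Both applications assume that some densest layer is above its own threshold or has degree at most $d_j$. This always holds for the largest degree, so their conjecture follows.
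\end{abstract}

\section{Introduction}

Many networks are pairwise records of group activity. A co-authorship graph joins two people who wrote a paper together and forgets the paper \cite{New04}. Community detection methods for hypergraphs often begin by discarding the same information \cite{GJ23}. Several practical methods try to restore the groups from the graph \cite{YPP21,WK24,ZZK26}, which raises the question of how much the graph really says about them.

Bresler, Guo and Polyanskiy \cite{BGP24} posed this question for random $d$-uniform hypergraphs with average degree $n^{\delta}$. With Yao, they proved that partial recovery has its threshold at $\delta=\frac{d-1}{d+1}$ \cite{BGPY25}. Gong, Li and Xu \cite{GLX25} found the threshold in the presence of independent edge noise. Morgan and Guo \cite{MG26} then allowed groups of several sizes, in the following model.

\begin{definition}[Heterogeneous Random Hypergraph \cite{MG26}]\label{def:model}
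Fix degrees $2\le d_1<\dots<d_k$ and exponents $\delta_1,\dots,\delta_k\in(0,1)$. The \emph{layer} $\rH_j$ contains each $d_j$-subset of $[n]$ with probability $p_j=n^{1-d_j+\delta_j+o(1)}$, and all choices are independent. The \emph{projected graph} $\psi$ consists of the pairs that lie in some hyperedge. We put
\[
\pi_j=-\log(1-p_j),\qquad q_j=\binom{n-2}{d_j-2}\pi_j=n^{\delta_j-1+o(1)},\qquad \delta^*=\max_i\delta_i .
\]
Thus layer $j$ covers a given pair with probability $1-e^{-q_j}\sim q_j$.
\end{definition}

Morgan and Guo proved that for $d_j\ge3$ the set $\widehat\rH_j$ of maximal cliques of size $d_j$ satisfies $\E|\rH_j\triangle\widehat\rH_j|=o(\E|\rH_j|)$ whenever
\begin{equation}\label{eq:MG}
\delta^*<\frac{d_j-2}{d_j}+\frac{2\delta_j}{d_j(d_j-1)} .
\end{equation}
They conjectured that this is optimal for the largest degree. A matching lower bound is also asked for in \cite[Remark 2.5]{GLX25}.

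Lower bounds in this model face a common obstacle. When the noise has independent edges, likelihood ratios can be computed edge by edge. Here the noise that hides one layer is another layer, made of cliques. The likelihood of a graph is a sum over its clique covers, and adding one edge can destroy every good cover. We remove this obstacle by showing that the independent edges are there after all.

\subsection{Results}

Our main result concerns a single layer, so we drop the index.

\begin{theorem}[Erd\H{o}s--R\'enyi Factor]\label{thm:factor}
Consider Definition~\ref{def:model} with one layer, of degree $d\ge3$.
\begin{enumerate}
\item[(a)] Suppose $\frac{d-1}{d+1}<\delta<1$. For all fixed $\varepsilon\in(0,1)$ and $A>0$ there is a random graph $R$ such that
\[
\TV\bigl(\psi,\;R\cup G(n,(1-\varepsilon)q)\bigr)=O(n^{-A}),
\]
where $R$ and $G(n,(1-\varepsilon)q)$ are independent.
\item[(b)] Suppose $0<\delta<\frac{d-1}{d+1}$. If $s\in(0,1)$ and $n^2s\to\infty$, then $\TV(\psi,R\cup G(n,s))\to1$ for every random graph $R$ independent of $G(n,s)$.
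\end{enumerate}
\end{theorem}

In (a) we may let $\varepsilon\to0$ and $A\to\infty$ slowly. So, as $\delta$ crosses the recovery threshold, the largest independent Erd\H{o}s--R\'enyi factor jumps from boundedly many edges to almost all edges. The graph $R$ cannot be omitted, because $\psi$ has a detectable excess of triangles for every $\delta<1$. The theorem says that all such dependence can be carried by a vanishing fraction of the edges.

It follows that every lower bound for a signal added to $G(n,(1-\varepsilon)q)$ also holds, up to error $O(n^{-A})$, for the same signal added to $\psi$. An observer of the first graph can simply add $R$. The construction of $R$ is explicit and efficient (Remark~\ref{rem:efficient}).

The closest earlier results compare random intersection graphs with Erd\H{o}s--R\'enyi graphs \cite{Ryb11,KLN18,BBN20}, or remove added triangles from a dense Erd\H{o}s--R\'enyi graph \cite{BGP23}. In the regimes where those papers obtain an equivalence, most edges are independent by construction. Riordan \cite{Rio22} couples a union of random cliques inside an Erd\H{o}s--R\'enyi graph near the threshold for clique factors. Such couplings transfer monotone properties, but they do not give the independence needed to transfer statistical lower bounds.

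We now return to several layers. Call layer $i$ \emph{saturated} if $d_i=2$ or $\delta_i>\frac{d_i-1}{d_i+1}$. Call layer $j$ \emph{unmasked} if some layer $i$ with $\delta_i=\delta^*$ is saturated or has $d_i\le d_j$. The layer of largest degree is always unmasked.

\begin{theorem}[Recovery]\label{thm:recovery}
Consider Definition~\ref{def:model}. Let $d_j\ge3$, and let $\widehat\rH_j$ be any estimator based on $\psi$.
\begin{enumerate}
\item[(a)] If layer $i$ is saturated, then for every fixed $A$,
\[
\E|\widehat\rH_j\cap\rH_j|\le(1+o(1))\,p_j\,q_i^{-\binom{d_j}{2}}\,\E|\widehat\rH_j|+O(n^{-A}).
\]
\item[(b)] Suppose layer $j$ is unmasked and $\delta^*$ exceeds the right side of Equation~\ref{eq:MG}. Then $\E|\rH_j\triangle\widehat\rH_j|\ge\E|\rH_j|-o(1)$. Moreover, an estimator that outputs one $d_j$-set finds a true hyperedge with probability $o(1)$.
\end{enumerate}
\end{theorem}

The case $j=k$ is the Morgan--Guo conjecture. When no hyperedge can be located, one may still ask how many there are of each size. Let $p_i=a_in^{1-d_i+\delta_i}$, where the degrees and exponents are known and $a\in[1,2]^k$ is unknown. Say that layer $j$ can be \emph{counted} if some estimator $\widehat a_j(\psi)$ converges to $a_j$ in probability, uniformly in $a$. Define
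\[
V=\Bigl\{v\in\{2,3,\dots\}:\ v-(1-\delta^*)\tbinom v2\ge2(1+\delta_j)\Bigr\}.
\]
By concavity, $V$ is either empty or an interval $\{v_-,\dots,v_+\}$, and $v_-\ge3$.

\begin{theorem}[Counting]\label{thm:counting}
An unmasked layer $j$ cannot be counted if and only if $V\ne\emptyset$, $d_j\le v_+$, and
\begin{equation}\label{eq:count}
\#\{i:\ \delta_i\ge\delta_j,\ d_i\le v_+\}\ \ge\ v_--1 .
\end{equation}
When any of these three conditions fails, layer $j$ can be counted in polynomial time, whether or not it is unmasked.
\end{theorem}

The criterion compares unknowns with equations. The $v$-vertex subgraphs of $\psi$ supply one noisy linear equation in the layer sizes, and $V$ lists the equations that are too noisy to use. For example, take $(d_1,d_2)=(3,4)$. The recovery threshold for the hyperedges of degree $4$ is $\delta^*=\frac12+\frac{\delta_2}6$, whereas they can be counted exactly when $\delta_1<\frac23(1+\delta_2)$.

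\section{Notation}

We identify a graph on $[n]$ with a subset of $\cE=\binom{[n]}2$, and write $K_T$ for the complete graph on $T$. Implicit constants may depend on all fixed parameters. The law of $\psi$ is unchanged if each $d_j$-set occurs a Poisson number of times with mean, or \emph{rate}, $\pi_j$. We use this description throughout.

Let $\cA$ be the space of signed measures on graphs, with the $\ell^1$ norm $\|\cdot\|$. We multiply two probability measures by taking the law of the union of independent samples, and extend bilinearly. Then $\cA$ is a commutative algebra with $\|DD'\|\le\|D\|\|D'\|$. Computing with measures in this way goes back to Le Cam \cite{LeC60}.

Let $x_e$ be the point mass at the graph $\{e\}$, and let $y_e=x_e-1$. Note that $x_e^2=x_e$. For a family $z=(z_e)_{e\in\cE}$ and a multigraph $F$, write $z^F=\prod_{e\in F}z_e$, and abbreviate $z^{K_T}$ to $z^T$. If $P$ is a probability measure and $s\ge0$, then $\exp(s(P-1))$ is a probability measure. In particular, $\exp(s\sum_ey_e)$ is the law of $G(n,1-e^{-s})$.

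Sections~\ref{sec:prelim} to~\ref{sec:factor} treat one layer of degree $d\ge3$. Put
\[
m=\binom d2,\qquad M=\binom nd\pi=\binom n2\frac qm,\qquad \theta=n^{-2/(d+1)},\qquad \gamma=\theta/q .
\]
Except in the proof of Theorem~\ref{thm:factor}(b), we assume $\frac{d-1}{d+1}<\delta<1$. Then $q$, $\gamma$ and $1/(nq^2)$ are all $O(n^{-c})$. Here $c>0$ denotes a constant that depends only on $d$ and $\delta$ and may decrease from line to line.

For a pair $e$, let $T$ be a uniformly random $d$-set containing $e$. Let $B_e$ be the law of $K_T$, and let $U_e$ be the law of $K_T\setminus\{e\}$, so that $B_e=x_eU_e$. Define
\[
b_e=B_e-1,\qquad \rho_e=x_e-B_e,\qquad \Lambda=\pi\sum_{|T|=d}(x^T-1)=\frac qm\sum_eb_e,\qquad \mu_t=\exp(t\Lambda).
\]
Thus $y_e=b_e+\rho_e$, and $\mu_1$ is the law of $\psi$.

We measure how visible $D\in\cA$ is against a background of cliques by $\|D\|_t=\|\mu_tD\|$. This seminorm is nonincreasing in $t$, and
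\begin{equation}\label{eq:split}
\|DD'\|_t\le\|D\|_t\|D'\|,\qquad \|DD'\|_{t+t'}\le\|D\|_t\|D'\|_{t'} .
\end{equation}
Bounds on $\|\cdot\|_t$ are asserted for every fixed $t\in(0,1]$. We write $D\approx D'$ if $\|D-D'\|_t=O(n^{-c})$.

\section{Preliminaries}\label{sec:prelim}

Since $\binom i2-1=(i-2)(i+1)/2$, we have
\begin{equation}\label{eq:density}
n^{2-i}\le\theta^{\binom i2-1}\quad\text{for }2\le i\le d,\qquad\text{with equality at }i=d .
\end{equation}

A \emph{Poisson field} of rate $s\le1$ is a random multigraph $\Gamma$ whose multiplicities $\Gamma_e$ are independent Poisson variables of mean $s$. Its \emph{score} is the family $\xi_e=\Gamma_e/s-1$. We have $\E\xi_e=0$ and $\E|\xi_e|^i=O(s^{1-i})$ for $i\ge1$. For $\Phi$ of polynomial growth, Poisson integration by parts \cite{Che75} states that
\begin{equation}\label{eq:ibp}
\E[\xi_e\Phi(\Gamma)]=\E[\Phi(\Gamma+e)-\Phi(\Gamma)] .
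\end{equation}

The next three lemmas are elementary, and we prove them in the appendix.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $\kappa:\cE^\ell\to\mathbb R$, and let $\xi^{(1)},\dots,\xi^{(\ell)}$ be the scores of independent Poisson fields of rate $tq/(m\ell)$. Then
\[
\Bigl\|\sum_f\kappa(f)\,b_{f_1}\cdots b_{f_\ell}\Bigr\|_t\le\E\Bigl|\sum_f\kappa(f)\,\xi^{(1)}_{f_1}\cdots\xi^{(\ell)}_{f_\ell}\Bigr|\le O(q^{-\ell/2})\Bigl(\sum_f\kappa(f)^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Conditioning on a Clique]\label{lem:clique}
Fix a $d$-set $T$. Let $P_t$ be the $\mu_t$-probability of containing $K_T$, and let $\mu_{t,T}$ be $\mu_t$ conditioned on this event. Uniformly for $\sqrt\gamma\le t\le1$,
\[
P_t=(1+O(n^{-c}))(tq)^m,\qquad \|\mu_{t,T}-\mu_tB^T\|=O(n^{-c}).
\]
\end{lemma}

\begin{lemma}\label{lem:inverse}
For $e,f\in\cE$, let $L_{ef}$ be the probability that a uniformly random $d$-set containing $e$ also contains $f$. For large $n$ the matrix $L$ is invertible, and $L^{-1}=\alpha I+L'$ with $\alpha=O(1)$. Here $L'$ is symmetric, with zero diagonal, entries $O(1/n)$, and absolute row sums $O(1)$.
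\end{lemma}

\section{Outline}

We turn cliques into single edges gradually, while keeping the law of the whole graph almost constant. The difference between cliques and edges is a polynomial in the $y_e$. It has negative coefficients as a measure, so we cannot make up for it by adding independent copies of small graphs.

Section~\ref{sec:edge} shows that inserting an edge looks like inserting a random clique through it, with error $n^{-c}$. Section~\ref{sec:spread} uses this to rewrite polynomials in $y$ as polynomials in $b$, with error $n^{-A}$. Section~\ref{sec:realize} shows that a small share of the cliques can imitate such a polynomial, whatever its sign, if their rates are allowed to depend slightly on one another. Section~\ref{sec:factor} assembles the proof of Theorem~\ref{thm:factor}, and Section~\ref{sec:inference} derives the applications.

\section{Inserting One Edge into $\psi$}\label{sec:edge}

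We first show that a true hyperedge looks like a clique whose edges come from $m$ different hyperedges. This is a quantitative relative of the impossibility theorem of \cite{BGPY25}. The proof is an area argument of the kind used in coding theory \cite{MMU08} and for all-or-nothing transitions \cite{NZ21}.

\begin{lemma}\label{lem:area}
For every $d$-set $T$, we have $x^T\approx B^T$.
\end{lemma}

\begin{proof}
Let $H$ denote Shannon entropy. The support of $\mu_t$ is the same for all $t>0$, and $\partial_t\mu_t=\Lambda\mu_t$. By symmetry among the $d$-sets,
\[
\frac1M\,\partial_tH(\mu_t)=\sum_G(\mu_t-\mu_tx^T)(G)\log\mu_t(G)=\KL(\mu_tx^T\,\|\,\mu_t)+H(\mu_tx^T)-H(\mu_t).
\]
A graph $G$ is determined by $G\cup K_T$ and $G\cap K_T$, so $H(\mu_t)-H(\mu_tx^T)=O(q\log n)$. The divergence equals $\log(1/P_t)+\Delta(t)$, where $\Delta(t)=\KL(\mu_tx^T\,\|\,\mu_{t,T})\ge0$. By Lemma~\ref{lem:clique},
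\[
\frac1M\,\partial_tH(\mu_t)\ge m\log\frac1{tq}+\Delta(t)-O(n^{-c})\qquad(\sqrt\gamma\le t\le1).
\]
On the other hand, subadditivity of entropy over the pairs gives
\[
H(\mu_1)\le\binom n2q\Bigl(1+\log\frac1q\Bigr)=M\int_0^1m\log\frac1{tq}\,dt .
\]
Since $H(\mu_{\sqrt\gamma})\ge0$, we conclude that
\[
\int_{\sqrt\gamma}^1\Delta(t)\,dt\le\int_0^{\sqrt\gamma}m\log\frac1{tq}\,dt+O(n^{-c})=O(n^{-c}).
\]
So for fixed $t$ there is $t'\in[t/2,t]$ with $\Delta(t')=O(n^{-c})$. Pinsker's inequality and Lemma~\ref{lem:clique} give $\|x^T-B^T\|_t\le\|x^T-B^T\|_{t'}=O(n^{-c})$.
\end{proof}

\begin{proposition}\label{prop:edge}
For every pair $e$, we have $\rho_e\approx0$.
\end{proposition}

\begin{proof}
Since $\rho_e=x_e(1-U_e)$, it suffices to show that $U_e\approx1$. By Equation~\ref{eq:split}, the relation $\approx$ is preserved under multiplication by probability measures.

\emph{Step 1: $U^T\approx1$ for every $d$-set $T$.} Lemma~\ref{lem:area} says that $\mu_tx^T$ and $\mu_tx^TU^T$ are within $O(n^{-c})$. Delete the edges of $K_T$ from samples of both measures, which cannot increase their distance. The same laws result if we delete these edges from samples of $\mu_t$ and $\mu_tU^T$. Such samples contain an edge of $K_T$ only with probability $O(q+1/n)$, so $U^T\approx1$.

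As a consequence, any factor $U_f$ can be cancelled from a relation $U_fD\approx U_fD'$ between probability measures. To do so, multiply by $U^{K_T\setminus\{f\}}$ for some $T\supset f$.

\emph{Step 2: alternating cycles.} Let $u,u',v,v'$ be distinct vertices, and let $S$ be a set of $d-2$ other vertices. By Step 1,
\[
U^{S\cup\{u,v\}}\,U^{S\cup\{u',v'\}}\approx U^{S\cup\{u,v'\}}\,U^{S\cup\{u',v\}} .
\]
This combination of four cliques is familiar from integral designs \cite{GJ73}. Every pair meeting $S$ occurs equally often on the two sides, and cancelling gives $U_{uv}U_{u'v'}\approx U_{uv'}U_{u'v}$.

Now let $v_0,\dots,v_5$ be distinct vertices with $e=v_0v_5$, and put $f_i=v_{i-1}v_i$. Two uses of the last relation give
\begin{equation}\label{eq:six}
U_eU_{f_2}U_{f_4}\approx U_{f_1}U_{v_2v_5}U_{f_4}\approx U_{f_1}U_{f_3}U_{f_5}.
\end{equation}

\emph{Step 3: overlapping hyperedges.} Because $x_f^2=x_f$, we have $U_fB_f=B_f^2$. Multiply Equation~\ref{eq:six} by $B_{f_1}\cdots B_{f_5}$ and average over $v_1,\dots,v_4$. This gives
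\[
U_e\,\E\bigl[B_{f_1}B_{f_2}^2B_{f_3}B_{f_4}^2B_{f_5}\bigr]\approx\E\bigl[B_{f_1}^2B_{f_2}B_{f_3}^2B_{f_4}B_{f_5}^2\bigr].
\]
It remains to show that both averages are $\approx1$. Expand $B=1+b$. Each nonconstant summand is the average of a product of $\ell\le8$ factors $b_{f_i}$, with each $f_i$ used at most twice. Suppose the edges used touch $j\ge1$ of the vertices $v_1,\dots,v_4$. The law of the tuple of edges has atoms of size $O(n^{-j})$. By Lemma~\ref{lem:decouple}, the summand has seminorm $O((n^jq^\ell)^{-1/2})$.

We claim that $\ell\le2j$. If all five edges are used, then $j=4$ and this is clear. Otherwise, each component of the edges used is a path containing at most one of $v_0,v_5$, so at most $j$ distinct edges are used. The seminorm is therefore $O((nq^2)^{-1/2})=O(n^{-c})$.
\end{proof}

\section{Combinatorial Properties of Spread Kernels}\label{sec:spread}

An error of $n^{-c}$ per edge is far too large, since we must convert about $n^{1+\delta}$ edges. The following class of coefficients lets us expand to higher order.

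\begin{definition}[Spread Kernel]
A \emph{kernel} with $K$ \emph{slots} is a function $\kappa:\cE^K\to\mathbb R$, which depends on $n$ while $K$ does not. A \emph{constraint} is a partition of the slots into blocks, together with prescribed values in $\cE$ for one or more blocks. The remaining blocks are \emph{free}. A tuple obeys the constraint if it is constant on each block and takes the prescribed values. The kernel is \emph{spread} if, uniformly over constraints with $j$ free blocks,
\[
\sum_{f\text{ obeying the constraint}}|\kappa(f)|=O(\theta^{K-1-j}).
\]
\end{definition}

In particular, a spread kernel has $\sum_f|\kappa(f)|=O(n^2)$. It stays spread when multiplied by a bounded function.

\begin{lemma}\label{lem:closure}
The following kernels are spread.
\begin{enumerate}
\item[(i)] The matrix $L'$ of Lemma~\ref{lem:inverse}.
\item[(ii)] $n^2$ times the law of the edge list of a uniformly random embedding of $F$ in $K_n$, where $F$ is $K_d$ or a fixed forest.
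\item[(iii)] (Gluing.) $\kappa(f_1,\dots,f_K)\,\kappa'(f_1,g_2,\dots,g_{K'})$, for spread $\kappa$ and $\kappa'$.
\item[(iv)] (Merging.) $\theta^{-1}\kappa(f_1,f_1,f_3,\dots,f_K)$, for spread $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $1/n\le\theta$, and (iv) is immediate from the definition.

In (ii), a block with two or more slots makes the sum zero. Prescribing $i$ edges that span $v$ vertices gives the sum $O(n^{2-v})$. This is $O(\theta^{i-1})$, by Equation~\ref{eq:density} for $K_d$ and by $v\ge i+1$ for a forest.

In (iii), we may assume by symmetry that some prescribed block contains a slot of $\kappa$. Say that $j_1$ free blocks contain a slot of $\kappa$ and $j_2$ do not. For fixed $f$, the sum of $|\kappa'|$ over $g$ is $O(\theta^{K'-1-j_2})$. The sum of $|\kappa|$ over $f$ is $O(\theta^{K-1-j_1})$. The product is the required bound for $K+K'-1$ slots.
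\end{proof}

\begin{definition}[Term]
A \emph{term} is an expression
\[
D=q\,\gamma^a\sum_{f\in\cE^K}\kappa(f)\,z^{(1)}_{f_1}\cdots z^{(K)}_{f_K},
\]
where $a\ge0$ is an integer and $\kappa$ is spread. Each slot carries a family $z^{(i)}$. The slot is \emph{idle} if this family is the constant $1$. Otherwise it is \emph{active} and carries $y$, $b$, $\rho$ or a score. Scores come from a fixed list of independent Poisson fields of rates $\Theta(q)$, and may be repeated.

The \emph{weight} of $D$ is $2a$ plus the number of active slots. A \emph{$b$-term} has at least one active slot and carries $b$ in all of them. A \emph{$y$-term} is defined in the same way.
\end{definition}

\begin{lemma}[Moments]\label{lem:moments}
Let $\kappa$ be spread, and let $Z_e=\sum_{f:\,f_1=e}\kappa(f)\,z^{(2)}_{f_2}\cdots z^{(K)}_{f_K}$. Suppose that $\ell$ of these families are $b$ or scores, and the others are $1$. Then for each fixed even $r$, uniformly in $e$,
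\[
\bigl(\E\|Z_e\|_t^r\bigr)^{1/r}=O(\gamma^{\ell/2}).
\]
Consequently, a term $D$ of weight $w$ whose active slots carry $b$ or scores satisfies
\begin{equation}\label{eq:heavy}
\E\|D\|_t=O(n^2\gamma^{(w-1)/2}).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:decouple} and Jensen's inequality, we may replace each $b$ by a new independent score. Then $Z_e$ is real and $\|Z_e\|_t=|Z_e|$. Gluing $r$ copies of $\kappa$ along the first slot shows that $Z_e^r$ has the same form as $Z_e$, with $r\ell$ scores.

Group the tuples according to the partition of these $r\ell$ slots into classes that carry the same random variable. If some class is a singleton, the expectation vanishes. Otherwise there are $h\le r\ell/2$ classes, and the expectation of the product is $O(q^{h-r\ell})$. By spreadness, the kernel has total absolute value $O(\theta^{r\ell-h})$ on these tuples. So each partition contributes $O(\gamma^{r\ell-h})=O(\gamma^{r\ell/2})$.

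For Equation~\ref{eq:heavy}, write $D=q\gamma^a\sum_ez^{(1)}_eZ_e$. Then apply Cauchy--Schwarz, using $\E\|z^{(1)}_e\|^2=O(1/q)$.
\end{proof}

\begin{proposition}[From Edges to Cliques]\label{prop:eliminate}
Let $D$ be a $y$-term of weight $w$, and fix $A$. There is a sum $D'$ of boundedly many $b$-terms, each of weight at least $w$, such that $\|D-D'\|_t=O(n^{-A})$.
\end{proposition}

\begin{proof}
Expanding $x^T=\prod_{f\in K_T}(1+y_f)$ in the definition of $B_e$ gives
\[
b=Ly+Q(y),\qquad\text{where}\quad Q(y)_e=\E_{T\supset e}\sum_{F\subset K_T,\ |F|\ge2}y^F .
\]
Since $y=b+\rho$, this can be rewritten as
\begin{equation}\label{eq:rho}
\rho=(L^{-1}-I)\,b-L^{-1}Q(b+\rho).
\end{equation}
Substitute Equation~\ref{eq:rho} into one $\rho$-slot of a term. By Lemmas~\ref{lem:inverse} and~\ref{lem:closure}, the result is a sum of boundedly many terms. Each of them has either larger weight, or the same weight and one fewer $\rho$-slot. None has fewer active slots.

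Consider a term $D''$ in $b$ and $\rho$, with weight $w''$ and with $r\ge1$ slots carrying $\rho$. It satisfies two bounds:
\[
\|D''\|_t=O(n^{2-cr}),\qquad \|D''\|_t=O\bigl(n^{2r+2}\gamma^{(w''-r-1)/2}\bigr).
\]
For the first, use Equation~\ref{eq:split} to give each $\rho$ its own background $\mu_{t/r}$, and apply Proposition~\ref{prop:edge}. Here it matters that $c$ does not depend on $t$. For the second, fix the entries in the $\rho$-slots, bound each $\|\rho_f\|$ by $2$, and apply Equation~\ref{eq:heavy} to what remains.

Choose $r_0$ so that the first bound is $O(n^{-A})$ for $r\ge r_0$. Then choose $w_0$ so that the second is $O(n^{-A})$ for $r<r_0$ and $w''\ge w_0$. Now every term of weight at least $w_0$ that contains $\rho$ is negligible.

Expand $y=b+\rho$ in $D$, and keep substituting into the terms of weight less than $w_0$ that contain $\rho$. Such terms have fewer than $w_0$ slots carrying $\rho$, so every chain of substitutions has length at most $w_0^2$. Let $D'$ be the sum of the $b$-terms that remain at the end.
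\end{proof}

\section{Realizing Signed Corrections}\label{sec:realize}

Fix $A$ for this section. Call a family $(\Xi_u)_{0\le u\le1}$ in $\cA$ \emph{realizable} if for every fixed $\varepsilon\in(0,1)$ there is a smooth path of \emph{probability} measures $\omega_u$ with
\[
\omega_0=\mu_\varepsilon,\qquad \sup_u\|\partial_u\omega_u-\Xi_u\omega_u\|_t=O(n^{-A}).
\]
A sum of boundedly many realizable families is realizable: divide $\varepsilon$ among them and multiply the paths. A family with $\sup_u\|\Xi_u\|_t=O(n^{-A})$ is realized by a constant path.

The next lemma realizes a term up to errors of larger weight.

\begin{lemma}\label{lem:cox}
Let $D$ be a $b$-term of weight $w\ge3$, and fix $\varepsilon\in(0,1)$. There is a smooth path of probability measures $(\sigma_\tau)_{0\le\tau\le1}$ with $\sigma_0=\mu_\varepsilon$ and
\[
\sup_\tau\Bigl\|\partial_\tau\sigma_\tau-\Bigl(D+\sum_i\tau^{h_i}D_i\Bigr)\sigma_\tau\Bigr\|_t=O(n^{-A}).
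\]
Here the $D_i$ are boundedly many $b$-terms of weight larger than $w$, and the $h_i\ge0$ are fixed integers.
\end{lemma}

\begin{proof}
\emph{Construction.} Write $D=q\gamma^a\sum_f\kappa(f)\,b_{f_1}\cdots b_{f_\ell}$, where any further slots are idle. Let $s=\varepsilon q/(m\ell)$. Take independent Poisson fields $\Gamma^{(2)},\dots,\Gamma^{(\ell)}$ of rate $s$, with scores $\xi^{(2)},\dots,\xi^{(\ell)}$, and put
\[
Z_e=q\gamma^a\sum_{f:\,f_1=e}\kappa(f)\,\xi^{(2)}_{f_2}\cdots\xi^{(\ell)}_{f_\ell}.
\]
Let $\cG$ be the event that $|Z_e|\le s$ for all $e$. By Lemma~\ref{lem:moments}, every fixed $L^r$ norm of $Z_e/s$ is $O(\gamma^{(w-1)/2})$. So $\P(\cG^c)$ is smaller than any power of $n$. Define
\[
\Phi=B^{\Gamma^{(2)}+\dots+\Gamma^{(\ell)}}\exp\Bigl(\sum_e(s+\tau\one_{\cG}Z_e)\,b_e\Bigr),\qquad \sigma_\tau=\E\Phi .
\]
The rates in the exponential are nonnegative, so $\Phi$ is a random probability measure. We have $\sigma_0=\mu_\varepsilon$, and by Cauchy--Schwarz,
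\[
\|\partial_\tau\sigma_\tau-\E[D_0\Phi]\|=O(n^{-A}),\qquad\text{where}\quad D_0=\sum_eZ_eb_e .
\]
Note that $D_0$ is a term of weight $w$. We now remove its scores one at a time.

\emph{Adding one point.} Fix $i\in\{2,\dots,\ell\}$ and $e\in\cE$. Let a superscript $+$ denote evaluation after $\Gamma^{(i)}_e$ is increased by one. This increases $\xi^{(i)}_e$ by $1/s$, so it increases $D_0$ by
\[
W_e=\frac qs\,\gamma^a\sum_{f:\,f_i=e}\kappa(f)\,b_{f_1}\prod_{2\le j\le\ell,\ j\ne i}\xi^{(j)}_{f_j}.
\]
The ratio $q/s$ is constant. By Lemma~\ref{lem:moments}, every fixed $L^r$ norm of $\|W_e\|_t$ is $O(\gamma^{(w-1)/2})=O(\gamma)$.

Suppose that $\cG$ holds both before and after the increase. Then $\Phi^+=(1+b_e)\,\Phi\exp(\tau W_e)$. Moreover, $\Phi\exp(\tau'W_e)$ is a probability measure for $0\le\tau'\le\tau$, since its rates interpolate between two nonnegative vectors. Taylor's formula with integral remainder and Equation~\ref{eq:split} give, for any fixed $N$,
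\begin{equation}\label{eq:taylor}
\Bigl\|\Phi^+-(1+b_e)\,\Phi\sum_{h<N}\frac{(\tau W_e)^h}{h!}\Bigr\|_t\le\|W_e\|_{t/N}^N .
\end{equation}
By Equation~\ref{eq:ibp}, the probability that $\cG$ fails after the increase is $\E[(1+\xi^{(i)}_e)\one_{\cG^c}]$. This is again smaller than any power of $n$. All fixed moments of the left side of Equation~\ref{eq:taylor} are bounded by powers of $n$. Hence, without any restriction to $\cG$, that left side has $L^2$ norm $O(\gamma^N)$.

\emph{Removing one score.} Let $D'$ be a term in $b$ and our scores, and choose a slot that carries a score $\xi^{(i)}$. Write $D'=q\gamma^{a'}\sum_f\kappa'(f)\,\xi^{(i)}_e\,\Pi_f$. Here $e$ is the entry of $f$ in the chosen slot, and $\Pi_f$ is the product over the other slots. By Equation~\ref{eq:ibp},
\[
\E[\xi^{(i)}_e\Pi_f\Phi]=\E[\Pi_f^+\Phi^+-\Pi_f\Phi].
\]
The $L^2$ norm of $\|\Pi_f^+\|$ is at most a power of $n$ that does not depend on $N$. So for $N$ large enough, $\|\E[D'\Phi]-\E[D''\Phi]\|_t=O(n^{-A})$, where
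\begin{equation}\label{eq:rewrite}
D''=q\gamma^{a'}\sum_f\kappa'(f)\Bigl[\Pi_f^+\,(1+b_e)\sum_{h<N}\frac{(\tau W_e)^h}{h!}-\Pi_f\Bigr].
\end{equation}
In $\Pi_f^+$, each factor $\xi^{(i)}_g$ has become $\xi^{(i)}_g+\one\{g=e\}/s$. Expand the bracket. The summand $\Pi_f$ cancels. Every other summand has lost the chosen score, which lowers the weight by $1$, and has undergone at least one of the following changes.
\begin{itemize}
\item The chosen slot now carries $b$. This raises the weight by $1$.
\item A factor $\xi^{(i)}_g$ is replaced by $\one\{g=e\}/s$. Since $1/s=(q/s)\gamma\theta^{-1}$, this merges two slots and produces a factor $\gamma$. It raises the weight by $2-1=1$.
\item A factor $W_e$ is attached. This glues on a copy of $\kappa$ and raises the weight by $w-1\ge2$.
\end{itemize}
By Lemma~\ref{lem:closure}, $D''$ is a sum of boundedly many terms, each multiplied by a power of $\tau$. Each has either larger weight than $D'$, or the same weight and fewer scores. No slot carrying $b$ is ever lost.

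\emph{Iteration.} Start from $D_0$ and repeat this step. By Equation~\ref{eq:heavy}, terms whose weight exceeds a constant depending on $A$ may be discarded, so the process stops after boundedly many steps. It ends with $b$-terms $D'$, and for these $\E[D'\Phi]=D'\sigma_\tau$.

The scores in $D_0$ come from different fields. So no merge can occur before some $W_e$ has been attached. The only way to keep weight $w$ is therefore to replace every score by $b$, and this produces exactly $D$.
\end{proof}

\begin{proposition}\label{prop:realize}
If $D$ is a $b$-term or a $y$-term of weight at least $3$, and $h\ge0$ is an integer, then $(u^hD)_u$ is realizable.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:eliminate}, it suffices to treat $b$-terms. We use downward induction on the weight. All sufficiently large weights are covered by Equation~\ref{eq:heavy}.

Otherwise, apply Lemma~\ref{lem:cox} with $\varepsilon/2$, and set $\tau=u^{h+1}/(h+1)$. Up to $O(n^{-A})$, the derivative of $\sigma_\tau$ in $u$ is $(u^hD+\sum_iu^h\tau^{h_i}D_i)\sigma_\tau$. By induction, $-\sum_iu^h\tau^{h_i}D_i$ is realized by a path starting at $\mu_{\varepsilon/2}$. The product of the two paths realizes $u^hD$.
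\end{proof}

\section{Proof of the Factorization Result, Theorem~\ref{thm:factor}}\label{sec:factor}

\begin{proof}[Proof of (a)]
It suffices to prove the claim with $1-4\varepsilon$ in place of $1-\varepsilon$, for $\varepsilon<1/4$. Proposition~\ref{prop:realize} does not cover quadratic terms, so we match those with large stars and matchings, which use few edges.

Fix an integer $N>m$ with $\frac{m-1}{N-1}\le\varepsilon$. Let $S_1$ and $S_2$ be the laws of a uniformly random star and a uniformly random matching, each with $N$ edges. The graph $K_d$ has $3\binom d3$ pairs of adjacent edges and $3\binom d4$ pairs of disjoint edges, for a total of $\binom m2$. Define
\[
\Lambda'=\frac{3M}{\binom N2}\Bigl[\binom d3(S_1-1)+\binom d4(S_2-1)\Bigr]+q'\sum_ey_e,\qquad q'=\Bigl(1-\frac{m-1}{N-1}\Bigr)q .
\]
Expand $\Lambda$ and $\Lambda'$ as polynomials in $y$. Their quadratic parts agree by symmetry and the choice of coefficients. Their linear parts agree because
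\[
N\binom m2\frac{M}{\binom N2}+\binom n2q'=mM .
\]
By Lemma~\ref{lem:closure}(ii), $\Xi=(1-2\varepsilon)(\Lambda-\Lambda')$ is thus a sum of boundedly many $y$-terms of weight at least $3$. By Proposition~\ref{prop:realize}, it is realized by a path $\omega_u$ with $\omega_0=\mu_\varepsilon$. Put
\[
\Psi_u=\mu_\varepsilon\,\omega_u\,\exp\bigl((1-2\varepsilon)((1-u)\Lambda+u\Lambda')\bigr).
\]
All three factors are probability measures, and $\Psi_0=\mu_1$. Furthermore,
\[
\|\partial_u\Psi_u\|\le\|\partial_u\omega_u-\Xi\omega_u\|_\varepsilon=O(n^{-A}).
\]
Hence $\|\mu_1-\Psi_1\|=O(n^{-A})$. Finally, $\Psi_1$ is the product of a probability measure and $\exp((1-2\varepsilon)q'\sum_ey_e)$. The latter is an Erd\H{o}s--R\'enyi law of density at least $(1-4\varepsilon)q$ for large $n$. Any excess density can be absorbed into $R$.
\end{proof}

\begin{remark}\label{rem:efficient}
The graph $R$ is a union of random cliques, stars, matchings and edges, together with boundedly many samples from the measures $\sigma_\tau$ of Lemma~\ref{lem:cox}. Each rate $Z_e$ is a sum of $n^{O(1)}$ explicit products. So for fixed $\varepsilon$ and $A$, the graph $R$ can be sampled in expected polynomial time, counting arithmetic operations and Poisson draws as single steps.
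\end{remark}

\begin{proof}[Proof of (b)]
Now $q/\theta\to0$. Call a pair $e$ \emph{closing} for a graph $G$ if it lies in a $d$-clique of $G\cup\{e\}$.

If $e$ is closing for $\psi$, then for some $T\supset e$ the edges of $K_T\setminus\{e\}$ are covered by intersections $u\subset T$ of hyperedges with $T$. Distinct intersections occur independently. By Equation~\ref{eq:density}, each has probability $O(qn^{2-|u|})=O((q/\theta)\theta^{\binom{|u|}2})$. So $e$ is closing with probability
\[
O\bigl(n^{d-2}(q/\theta)\theta^{m-1}\bigr)=O(q/\theta).
\]
Let $\eta=\sqrt{q/\theta}$. Let $\mathcal B$ be the set of graphs for which every edge is closing and at most an $\eta$ fraction of all pairs are closing. By Markov's inequality, $\P(\psi\in\mathcal B)\to1$.

Generate $G(n,s)$ from a Poisson number of independent uniform pairs. This number is positive with probability $1-o(1)$, and we condition on that event. Then $R\cup G(n,s)=G'\cup\{e\}$, where the last pair $e$ is uniform and independent of $G'$. If this graph lies in $\mathcal B$, then at most an $\eta$ fraction of pairs are closing for $G'$, and $e$ is one of them. That has probability at most $\eta$.
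\end{proof}

\section{Proofs of the Inference Results, Theorems~\ref{thm:recovery} and~\ref{thm:counting}}\label{sec:inference}

We return to the heterogeneous model. If layer $i$ is saturated, then $\psi$ is within $O(n^{-A})$ of an independent union $R\cup G(n,(1-\varepsilon)q_i)$. This is clear when $d_i=2$. Otherwise, apply Theorem~\ref{thm:factor} to layer $i$ and put the other layers into $R$.

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
For a $d_j$-set $T$, let $\varphi_T(G)$ be the probability that the estimator selects $T$ on input $G$. Conditioning the Erd\H{o}s--R\'enyi factor to contain $K_T$ is the same as adding $K_T$ to it. Hence
\[
\E\varphi_T(\psi)\ge((1-\varepsilon)q_i)^{\binom{d_j}2}\,\E\varphi_T(\psi\cup K_T)-O(n^{-A}).
\]
Also $\P(T\in\widehat\rH_j\cap\rH_j)=p_j\,\E\varphi_T(\psi\cup K_T)$. Summing over $T$ proves (a), since $\varepsilon$ and $A$ are arbitrary.

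For (b), take a densest layer $i$ that is saturated or has $d_i\le d_j$. We claim that it is saturated in either case. If $d_i<d_j$, then $\delta_i>\frac{d_j-2}{d_j}\ge\frac{d_i-1}{d_i+1}$. If $i=j$, the hypothesis rearranges to $\delta_j>\frac{d_j-1}{d_j+1}$.

The hypothesis also gives $p_jq_i^{-\binom{d_j}2}\to0$. Both assertions now follow from (a) and the identity $|\rH_j\triangle\widehat\rH_j|=|\rH_j|+|\widehat\rH_j|-2|\widehat\rH_j\cap\rH_j|$.
\end{proof}

For the counting problem, put
\[
M_i=\binom n{d_i}\pi_i,\qquad N_v=\sum_i\binom{d_i}vM_i,\qquad q_*=\max_iq_i,\qquad \Sigma_v=\Bigl(n^vq_*^{\binom v2}\Bigr)^{1/2}.
\]
The total rate of hyperedges containing a given $v$-set is $N_v/\binom nv$. In the setting of Theorem~\ref{thm:counting}, we have $\Sigma_v=\Omega(n^{1+\delta_j})$ for $v\in V$. For $v\notin V$, the quantity $\Sigma_v$ is smaller than $n^{1+\delta_j}$ by a power of $n$.

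The following estimator is a cumulant version of the signed subgraph counts of \cite{BDER16}. We analyze it in the appendix.

\begin{lemma}\label{lem:estimator}
Fix $v\ge2$. For $F\subset K_{[v]}$, let $\widehat t(F)$ be the fraction of injections $[v]\to[n]$ that map no edge of $F$ into $\psi$. Define
\[
\widehat N_v=\binom nv\sum_{F\subset K_{[v]}}(-1)^{|F|}\log\widehat t(F).
\]
With probability $1-O(\log^{-2}n)$, this is well defined and $|\widehat N_v-N_v|\le(\Sigma_v+n)(\log n)^{O(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:counting}]
Let $I=\{i:\delta_i\ge\delta_j\}$. If $V$ is empty, put $v_+=1$. When $V$ is nonempty, we use the following interpolation fact. The polynomials $\binom zv$ with $2\le v<v_-$ span the multiples of $z(z-1)$ of degree less than $v_-$. So their combinations take arbitrary values at any $v_--2$ distinct integers larger than $1$.

\emph{Achievability.} Suppose one of the three conditions fails. We look for fixed coefficients $\lambda_v$, indexed by $v\in\{2,\dots,d_k\}\setminus V$, such that
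\[
\sum_v\lambda_v\binom{d_i}v=\one\{i=j\}\qquad\text{for all }i\in I .
\]
First satisfy the equations with $d_i\le v_+$. If $d_j>v_+$, zero coefficients do this. Otherwise there are at most $v_--2$ such equations, and we interpolate. The coefficients with $v>v_+$ do not affect these equations, and they solve the remaining ones by triangularity.

Layers outside $I$ have $M_i=o(n^{1+\delta_j})$. By Lemma~\ref{lem:estimator}, with probability $1-o(1)$ and uniformly in $a$,
\[
d_j!\,n^{-1-\delta_j}\sum_v\lambda_v\widehat N_v=d_j!\,n^{-1-\delta_j}M_j+o(1)=a_j+o(1).
\]
The left side can be computed in polynomial time.

\emph{Converse.} Suppose all three conditions hold and layer $j$ is unmasked. Then some densest layer is saturated. Indeed, otherwise $\delta^*\le\frac{d_j-1}{d_j+1}$. Every $v\ge d_j$ would then satisfy $v-(1-\delta^*)\binom v2\le\frac{2v}{v+1}<2$, contradicting $d_j\le v_+$.

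Choose $v_--1$ of the layers counted in Equation~\ref{eq:count}, including $j$. By interpolation, there is a vector $(g_i)$ supported on them with $g_j=1$ and $\sum_ig_i\binom{d_i}v=0$ for $2\le v<v_-$. This sum also vanishes for $v>v_+$.

Compare the model with all $a_i=3/2$ to the model with $M_i'=M_i+\zeta g_in^{1+\delta_j}$, where $\zeta>0$ is a small constant. The second model has parameters $a'\in[1,2]^k$, and $a_j'-a_j\to\zeta d_j!$. Moreover, $N_v'-N_v$ is zero for $v\notin V$ and is $O(\zeta n^{1+\delta_j})$ for $v\in V$.

In both models, set aside rate $\frac12n^{1-d_i+\delta^*}$ from a densest saturated layer $i$. By Theorem~\ref{thm:factor}, or trivially if $d_i=2$, the two laws of $\psi$ are within $o(1)$ of
\[
\nu\,\omega\exp(\Lambda_0)\qquad\text{and}\qquad\nu\,\omega\exp(\Lambda_1).
\]
Here $\nu$ is the law of $G(n,s)$ with $s=\Theta(q_*)$, and $\omega$ is a common probability measure. Each of $\Lambda_0$ and $\Lambda_1$ is a nonnegative combination of the elements $x^T-1$. Differentiating along the segment between them bounds the $\ell^1$ distance between the two products by $\|\nu(\Lambda_1-\Lambda_0)\|$. Expanding in $y$ gives
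\[
\Lambda_1-\Lambda_0=\sum_{v\in V}(N_v'-N_v)Y_v,\qquad Y_v=\binom nv^{-1}\sum_{F\text{ spanning }v\text{ vertices}}y^F .
\]
The measure $\nu y^F$ has density $\prod_{e\in F}(\one\{e\in G\}/s-1)$ with respect to $\nu$. These densities are orthogonal in $L^2(\nu)$, with squared norms at most $s^{-|F|}$. Therefore $\|\nu Y_v\|=O(1/\Sigma_v)$.

The two models are thus at total variation distance $O(\zeta)+o(1)$. For small fixed $\zeta$ this is less than $1/2$, so no estimator is consistent under both.
\end{proof}

\section{Conclusion}

For fixed $d\ge3$ and $0<\delta<1$, the threshold $\frac{d-1}{d+1}$ at which hyperedges stop being recoverable is also the threshold at which their projection acquires an independent Erd\H{o}s--R\'enyi factor. Above it, the factor holds almost all of the edges. This reduces lower bounds in the heterogeneous model to calculations with independent noise, and it gives the recovery and counting thresholds for unmasked layers.

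Three questions remain open.
\begin{enumerate}
\item Masked layers. We do not determine the thresholds for layer $j$ when every densest layer is unsaturated and has degree larger than $d_j$. One can try to remove the densest hyperedges first, but they hide edges of other hyperedges, whose remnants may then act as noise.
\item The critical exponent. Theorem~\ref{thm:factor} says nothing about $\delta=\frac{d-1}{d+1}$. How large must $q/\theta$ be for the factor to appear?
\item Growing degrees. Our expansions need $d$ to be fixed. A version for growing $d$ would apply to random intersection graphs with large groups.
\end{enumerate}

\appendix

\section{Postponed Proofs}

\subsection{Proof of Lemma~\ref{lem:decouple}}
\begin{proof}
A Poisson field $\Gamma$ of rate $s=tq/(m\ell)$ has $\E B^\Gamma=\mu_{t/\ell}$. By Equation~\ref{eq:ibp}, $\E[\xi_eB^\Gamma]=b_e\mu_{t/\ell}$. By independence,
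\[
\mu_t\,b_{f_1}\cdots b_{f_\ell}=\E\bigl[\xi^{(1)}_{f_1}\cdots\xi^{(\ell)}_{f_\ell}\,B^{\Gamma^{(1)}+\dots+\Gamma^{(\ell)}}\bigr].
\]
The last factor has norm $1$, which gives the first inequality. The products of scores for distinct tuples $f$ are orthogonal and have second moment $s^{-\ell}$, which gives the second.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clique}}
\begin{proof}
For $e\in K_T$, let $X_e$ count the hyperedges that meet $T$ exactly in $e$. These are independent Poisson variables of mean $(1+O(1/n))tq$. The event $E_0$ that all of them are positive has probability $(1+O(q))(tq)^m$.

Suppose $K_T$ is present but $E_0$ fails. Then $K_T$ is covered by distinct intersections $u$ of hyperedges with $T$, at least one of which has $|u|\ge3$. These occur independently. By Equation~\ref{eq:density}, each has probability
\[
O(tq\,n^{2-|u|})=O\Bigl((tq)^{\binom{|u|}2}(\gamma/t)^{\binom{|u|}2-1}\Bigr).
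\]
There are boundedly many covers, so this case has probability $O(\sqrt\gamma\,(tq)^m)$. This proves the estimate for $P_t$. It also shows that we may condition on $E_0$ instead, at a cost of $O(n^{-c})$.

Conditioning on $E_0$ only replaces each $X_e$ by a Poisson variable conditioned to be positive. That law is within $O(q)$ of the law of $1+X_e$. Finally, a uniform $d$-set containing $e$ meets $T$ exactly in $e$ with probability $1-O(1/n)$. So the conditioned law is within $O(q)$ of $\mu_tB^T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inverse}}
\begin{proof}
For $z\in\mathbb R^{\cE}$, let $\bar z$ be its average, and let $\bar z_u$ be its average over the pairs containing $u$. Then
\[
(Lz)_{uv}=z_{uv}+(d-2)(\bar z_u+\bar z_v)+\tbinom{d-2}2\bar z+O(\|z\|_\infty/n).
\]
The average of the right side over all pairs is $m\bar z+O(\|z\|_\infty/n)$. Its average over $v\ne u$ is $(d-1)\bar z_u+O(|\bar z|+\|z\|_\infty/n)$. So $\bar z$, then $\bar z_u$, and then $z_{uv}$ are all $O(\|Lz\|_\infty+\|z\|_\infty/n)$. For large $n$ this gives $\|z\|_\infty=O(\|Lz\|_\infty)$. Thus $L^{-1}$ exists and has bounded absolute row sums.

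By symmetry, $(L^{-1})_{ef}$ depends only on $|e\cap f|$. Each off-diagonal value occurs $\Omega(n)$ times in a row, so it is $O(1/n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:estimator}}
\begin{proof}
Let $\pi_T$ be the rate of the hyperedge $T$, and say that $T$ \emph{hits} $F$ if $K_T\cap F\ne\emptyset$. Put $t(F)=\P(F\cap\psi=\emptyset)=\exp(-\sum_{T\text{ hits }F}\pi_T)$. Inclusion--exclusion gives
\begin{equation}\label{eq:mobius}
\sum_{F\subset K_{[v]}}(-1)^{|F|}\log t(F)=\sum_{T\supset[v]}\pi_T=N_v\Big/\binom nv .
\end{equation}

\emph{Covers.} Following \cite{MG26}, we measure a graph $J\subset K_{[v]}$ by its best cover. Let $\beta(J)$ be the maximum of $\prod_uq_*n^{2-|u|}$ over families of sets $u\subset[v]$, with $|u|\ge2$, whose cliques cover $J$. Each factor is at most $1$, so $\beta(J)\beta(J')\le\beta(J\cup J')$.

Apply Equation~\ref{eq:density} with $v$ in place of $d$ and $\theta_v=n^{-2/(v+1)}$ in place of $\theta$. If $q_*\ge\theta_v$, each factor is at most $q_*^{\binom{|u|}2}$, so $\beta(K_{[v]})\le q_*^{\binom v2}$. Otherwise, $\beta(K_{[v]})\le(q_*/\theta_v)\theta_v^{\binom v2}=q_*n^{2-v}$. In both cases,
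\begin{equation}\label{eq:beta}
n^v\beta(K_{[v]})\le\Sigma_v^2+n^2 .
\end{equation}

\emph{Second moments.} For a nonempty graph $J$ spanning $v(J)$ vertices, define
\[
X_J=\sum_{F\subset J}(-1)^{|J\setminus F|}\,\frac{\one\{F\cap\psi=\emptyset\}}{t(F)} .
\]
Let $\bar X_J$ be the average of $X_{J'}$ over the copies $J'$ of $J$ in $K_n$. The product of the normalized indicators of $F$ and $F'$ has mean $\exp(\sum_{T\text{ hits both}}\pi_T)$. Expanding the exponential gives
\[
\E\bar X_J^2=\sum_{\ell\ge0}\frac1{\ell!}\sum_{T_1,\dots,T_\ell}\pi_{T_1}\cdots\pi_{T_\ell}\Bigl(\operatorname*{avg}_{J'}\chi_{J'}\Bigr)^2,\qquad \chi_{J'}=\sum_{F\subset J'}(-1)^{|J'\setminus F|}\prod_{i=1}^\ell\one\{T_i\text{ hits }F\}.
\]
The coefficient $\chi_{J'}$ is bounded. It vanishes unless every $T_i$ hits $J'$ and the $K_{T_i}$ cover $J'$, since toggling an uncovered edge in $F$ cancels the sum. For given $T_1,\dots,T_\ell$, it is therefore nonzero for only $O(\ell^v)$ copies. So the squared average is at most $O(\ell^vn^{-v(J)})$ times the fraction of copies with $\chi_{J'}\ne0$.

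For a fixed copy $J'$, we now sum $\pi_{T_1}\cdots\pi_{T_\ell}$ over the tuples with $\chi_{J'}\ne0$. Choose at most $|J|$ indices whose sets already cover $J'$, in one of at most $\ell^{|J|}$ ways. The hyperedges containing a set $u$ have total rate $O(q_*n^{2-|u|})$, so these indices contribute $O(\beta(J))$. Each other index contributes $O(q_*)\le1$. Summing over $\ell$ gives
\[
\E\bar X_J^2=O\bigl(\beta(J)\,n^{-v(J)}\bigr).
\]
Hence, with probability $1-O(\log^{-2}n)$, every nonempty $J\subset K_{[v]}$ satisfies
\begin{equation}\label{eq:XJ}
|\bar X_J|\le\bigl(\beta(J)\,n^{-v(J)}\bigr)^{1/2}\log n\le\frac{\log n}n .
\end{equation}

\emph{Expanding the logarithm.} By M\"obius inversion, $\widehat t(F)/t(F)=1+\sum_{\emptyset\ne J\subset F}\bar X_J$. On the event in Equation~\ref{eq:XJ} this is positive, and Equation~\ref{eq:mobius} gives
\[
\frac{\widehat N_v-N_v}{\binom nv}=\sum_{\ell\ge1}\frac{(-1)^{\ell-1}}\ell\sum_{J_1,\dots,J_\ell}\bar X_{J_1}\cdots\bar X_{J_\ell}\sum_{J_1\cup\dots\cup J_\ell\subset F\subset K_{[v]}}(-1)^{|F|}.
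\]
The innermost sum vanishes unless $J_1\cup\dots\cup J_\ell=K_{[v]}$. In that case, at most $\binom v2$ of the $J_i$ already have this union. By Equation~\ref{eq:XJ}, their factors have product at most $(\beta(K_{[v]})n^{-v})^{1/2}(\log n)^{\binom v2}$ in absolute value.

Every other factor is at most $(\log n)/n$, and there are at most $2^{\ell\binom v2}$ tuples. So the series is $O\bigl((\beta(K_{[v]})n^{-v})^{1/2}(\log n)^{\binom v2}\bigr)$. Multiplying by $\binom nv$ and applying Equation~\ref{eq:beta} completes the proof.
\end{proof}

\end{document}
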